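\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}

\begin{document}

\begin{flushleft}
{\LARGE The Minimum Width of Multi-Output Feedforward ReLU Networks}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
This paper studies how wide a ReLU network of unlimited depth must be to approximate uniformly every continuous piecewise linear map with $n$ inputs and $\mu$ outputs. Width $n+\mu$ is known to suffice, while the lower bounds known to us exceed $\max(n,\mu)$ by at most two. We show that the costs of inputs and outputs add up. For all $n$ and all $\mu\le 2n$, width $n+\lfloor\mu/2\rfloor+1$ is necessary. For $n=2^j+1\ge17$ and all $\mu\le n$, width $n+\mu-3$ is necessary; in these input dimensions the minimum width is determined up to an additive constant for every $\mu$. For each $\mu$, the minimum width is exactly $n+\mu$ for infinitely many $n$, and for $\mu=2$ this holds for every $n$. The lower bounds apply to all continuous nondecreasing activation functions and to augmented neural ODEs. For leaky ReLUs and $3\le n<\mu\le2n$, we determine exactly when the known upper bound $2n+1$ is attained; the answer depends on the power of two dividing $n+1$.

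\section{Introduction}
A theory of feedforward networks should tell us which architectures contain a solution of a given task. If the width is free, the necessary depth is now known: two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026). This paper is about the opposite case, in which the depth is free and the width is limited. That case is understood for a single output, but most networks in use have many outputs.

\subsection{The Cost of Multi-Outputs}
Huang (2022) constructed solutions of multi-output ReLU networks for piecewise linear functions on finite data sets, and explained them by parameter sharing. The hidden layers divide the domain once, and all the output units use that division, so a new output needs no new hidden unit. Corollary 11 of that paper concludes that the architecture $n^{(1)}m^{(d)}\mu^{(1)}$, with $n$ inputs, $\mu$ outputs and hidden width $m>n$, has a solution when $m$ is large enough. The paper also proposes to carry its results over to the approximation of continuous functions.

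We ask how large $m$ then has to be. A deep network could keep its input in $n$ units and accumulate its outputs in $\mu$ further units. If these two tasks could share units, a width close to $\max(n,\mu)$ would be enough. We prove that this is impossible in general, and that in some dimensions at most three units can be saved.

\subsection{Approximation Framework}
Let $w(n,\mu)$ be the least width at which ReLU networks approximate every continuous map $[0,1]^n\to\R^\mu$ in the uniform norm. The study of minimum widths goes back to Lu et al.\ (2017) and to Hanin and Sellke (2017), who proved
\begin{equation}\label{eq:hs}
n+1\le w(n,\mu)\le n+\mu .
\end{equation}
Johnson (2019) extended the lower bound to other activation functions. Park et al.\ (2021) showed $w(1,2)=3$, and Kim et al.\ (2024) showed $w(n,\mu)\ge\mu+1$ for $n<\mu\le2n$. Hwang (2023) related the problem to approximation by projections of embeddings, and obtained $w(2,2)=4$ and
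\begin{equation}\label{eq:hw}
w(n,\mu)\le\max(2n+1,\mu)+1 .
\end{equation}
For $\mu=n$, these results leave the whole range from $n+1$ to $2n$ open.

The norm matters. For $L^p$ error on a cube with $p<\infty$, the minimum width is $\max(n,\mu,2)$ (Kim et al., 2024), so sharing is perfect there. Under the stronger requirement that derivatives be approximated too, Hwang (2025) obtained sharp lower bounds for special dimensions by algebraic topology. Bounds of that kind do not imply bounds in the uniform norm.

\subsection{Evaluation of the Results}
Write
\begin{equation}
W(n,\mu)=\max\{\mu,\ n+\min(n,\mu)\},
\end{equation}
so that inequalities \ref{eq:hs} and \ref{eq:hw} give $w\le W+2$. Our main result (theorem \ref{thm:main}) is that these upper bounds are optimal up to an additive constant in infinitely many input dimensions:
\begin{equation}\label{eq:main}
w(n,\mu)\ge W(n,\mu)-3\qquad\text{for } n=2^j+1\ge17\text{ and every }\mu .
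\end{equation}
In particular, $\limsup_n w(n,n)/n=2$. In arbitrary dimensions we prove (theorem \ref{thm:all})
\begin{equation}\label{eq:all}
w(n,\mu)\ge n+\lfloor\mu/2\rfloor+1\qquad\text{for }\mu\le2n .
\end{equation}
We also find exact values (theorem \ref{thm:exact}). For instance, a network that maps $32\times32$ colour images to ten scores has $n=3072$ and $\mu=10$, and its minimum width is exactly $3082$.

We do not determine $w(n,\mu)$ for every pair. Theorem \ref{thm:leaky} shows that a complete answer for leaky ReLUs must involve the number of independent vector fields on spheres.

\subsection{Arrangements and Contributions}
Section 2 fixes the notation. Section 3 introduces inseparable maps and proves the collision principle (theorem \ref{thm:collision}), from which all our lower bounds are deduced. Section 4 applies the principle to an explicit cubic map and proves inequality \ref{eq:all}; the only topological tool needed for this is the Borsuk--Ulam theorem.

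Section 5 proves inequality \ref{eq:main}. There the sphere of section 4 is replaced by a hypersurface built from Mahowald's elements in the stable homotopy groups of spheres. Section 6 gives the exact values, section 7 returns to interpolation and treats flows, and section 8 is a discussion. The appendix contains a homotopy computation used in section 5.

\section{Preliminaries}
\subsection{Notation of Architectures}
Throughout, the activation function $\sigma:\R\to\R$ is continuous and nondecreasing.

\begin{dfn}
A network $n^{(1)}\prod_{i=1}^{d}m_i^{(1)}\mu'^{(1)}$ with $d\ge1$ hidden layers computes a map
\begin{equation}
g=T_{d+1}\circ\sigma\circ T_d\circ\cdots\circ\sigma\circ T_1:\R^n\to\R^\mu ,
\end{equation}
where the $T_i$ are arbitrary affine maps, $T_i$ has $m_i$ outputs for $i\le d$, and $\sigma$ acts on each coordinate. The width of the network is $\max_i m_i$.
\end{dfn}
This is the notation of Huang (2022), except that we allow output biases.

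\begin{dfn}
The minimum width $w_\sigma(n,\mu)$ is the least $m$ such that networks of width at most $m$ and arbitrary depth are dense in $C([0,1]^n,\R^\mu)$ in the uniform norm. It is $\infty$ if there is no such $m$. We write $w$ for the ReLU and $w_{\rm leaky}$ for the leaky ReLU.
\end{dfn}

\subsection{Several Notes}
\begin{itemize}
\item[1.] $|\cdot|$ is the Euclidean norm, $B^\mu$ is the closed unit ball of $\R^\mu$, and $\|\cdot\|$ is the uniform norm on a cube $D\subset\R^n$. All cubes give the same minimum width. Continuous piecewise linear maps are dense, so using only those as targets also gives the same value.
\item[2.] $w_\sigma(n,\mu)$ is nondecreasing in $\mu$, since outputs can be deleted. Moreover $w_\sigma(n,\mu)\ge\mu$: the image of a narrower network lies in a hyperplane, which cannot pass arbitrarily near all the vertices of a fixed $\mu$-simplex.
\item[3.] For a space $M$ with a free involution $\tau$, a map $F$ to a vector space is \textsl{odd} if $F\circ\tau=-F$. On $M\times B^\mu$ we use the involution $(p,v)\mapsto(\tau p,-v)$. Odd maps $M\to\R^k$ are the sections of $kL$, the sum of $k$ copies of the line bundle $L$ associated with the cover $M\to M/\tau$.
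\item[4.] If $N$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon--Hurwitz number is $\rho(N)=8a+2^b$. By the Radon--Hurwitz theorem, there are $\rho(N)$ real $N\times N$ matrices of which every nontrivial linear combination is invertible.
\item[5.] We use the theorem of Phillips (1967): a smooth manifold with no compact component has a submersion to $\R^\mu$ if it has $\mu$ everywhere independent vector fields.
\end{itemize}

\section{Inseparable Maps}
\subsection{Mechanism of Narrow Networks}
A network of width $m$ is arbitrarily close to a projection of an injective map into $\R^m$. This observation underlies the lower bounds of Johnson (2019), Hwang (2023) and Kim et al.\ (2024); we include its proof.

\begin{lem}\label{lem:inj}
Let $g$ be computed by a network of width at most $m$, where $m\ge\max(n,\mu)$. For every $\eta>0$ there is an injective continuous map $(g',k):D\to\R^\mu\times\R^{m-\mu}$ with $\|g'-g\|<\eta$.
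\end{lem}
\begin{proof}
Add units with zero weights until every hidden layer, and also the output layer, has $m$ units. Perturb each weight matrix to have full column rank, and replace $\sigma(t)$ by the strictly increasing function $\sigma(t)+\delta t$ with $\delta>0$. Every layer is now injective. The output is jointly continuous in the input, the weights and $\delta$. Since $D$ is compact, small perturbations change the first $\mu$ outputs by less than $\eta$.
\end{proof}

\begin{dfn}
A continuous map $f:D\to\R^\mu$ is $h$-inseparable, with margin $\varepsilon>0$, if every injective continuous map $(g,k):D\to\R^\mu\times\R^h$ satisfies $\|g-f\|\ge\varepsilon$.
\end{dfn}
Thus $h$ extra coordinates are too few to tell apart the inputs that have a common output, even after a small change of $f$.

\begin{prp}\label{prp:width}
Suppose that $f$ is $h$-inseparable with margin $\varepsilon$ and that $\mu+h\ge n$. Then every network $g$ of width at most $\mu+h$ has $\|g-f\|\ge\varepsilon$. Consequently $w_\sigma(n,\mu)\ge\mu+h+1$.
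\end{prp}
\begin{proof}
Lemma \ref{lem:inj} with $m=\mu+h$ gives $\|g-f\|\ge\varepsilon-\eta$ for every $\eta>0$.
\end{proof}

\subsection{Collision Principle}
A plane curve that crosses itself transversally is $0$-inseparable, because the crossing survives small perturbations. One extra coordinate removes it, by lifting one branch above the other. To defeat more coordinates we use a continuous family of crossings, in which the two branches can be exchanged by moving inside the family.

\begin{dfn}\label{dfn:force}
A compact space $M$ with a free involution $\tau$ is $h$-forcing if the following holds for every $\mu\ge1$. Each continuous odd map $(G,K):M\times B^\mu\to\R^\mu\times\R^h$ that satisfies $\langle G(p,v),v\rangle>0$ for $|v|=1$ has a zero.
\end{dfn}

\begin{thm}[Collision principle]\label{thm:collision}
Let $M$ be $h$-forcing, and let $f:D\to\R^\mu$ and $X:M\times B^\mu\to D$ be continuous. Suppose that $X(p,v)\ne X(\tau p,-v)$ for all $(p,v)$, and that
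\begin{equation}\label{eq:cross}
\big\langle f(X(p,v))-f(X(\tau p,-v)),\,v\big\rangle>0\qquad\text{whenever }|v|=1 .
\end{equation}
Then $f$ is $h$-inseparable.
\end{thm}
\begin{proof}
By compactness, the left side of inequality \ref{eq:cross} is at least $2\varepsilon$ for some $\varepsilon>0$. Let $(g,k):D\to\R^\mu\times\R^h$ be continuous with $\|g-f\|<\varepsilon$, and put
\begin{equation}
(G,K)(p,v)=(g,k)(X(p,v))-(g,k)(X(\tau p,-v)).
\end{equation}
This map is odd, and $\langle G(p,v),v\rangle>0$ for $|v|=1$. So it has a zero, which gives two distinct points with the same value of $(g,k)$.
\end{proof}

\begin{lem}\label{lem:sphere}
The sphere $S^h$ with the antipodal involution is $h$-forcing.
\end{lem}
\begin{proof}
Given $(G,K)$ as in definition \ref{dfn:force}, define a continuous odd map $\Psi:B^{h+1}\times B^\mu\to\R^{\mu+h}$ by
\begin{equation}
\Psi(tp,v)=\big(tG(p,v)+(1-t)v,\ tK(p,v)\big),\qquad p\in S^h,\ 0\le t\le1 .
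\end{equation}
Its domain is a centrally symmetric convex body of dimension $\mu+h+1$. By the Borsuk--Ulam theorem, $\Psi$ vanishes at a boundary point. At that point $|v|<1$, since for $|v|=1$ the first component has positive inner product with $v$. Hence $t=1$, and we have a zero of $(G,K)$.
\end{proof}

\begin{cl}\label{cl:smooth}
Let $0\le h\le n-1$, $D=[-2,2]^n$ and $S=S^h\times\{0\}\subset D$. Let $f:D\to\R^\mu$ be continuous, and continuously differentiable near $S$, with Jacobian matrix $J_p$ at $p$. If
\begin{equation}\label{eq:trans}
f(p)=f(-p),\qquad J_p\R^n+J_{-p}\R^n=\R^\mu\qquad\text{for all }p\in S,
\end{equation}
then $f$ is $h$-inseparable.
\end{cl}
\begin{proof}
Put $X(p,v)=p+\delta J_p^Tv$. For small $\delta>0$, the points $X(p,v)$ and $X(-p,-v)$ are distinct and lie in $D$. Uniformly in $(p,v)$,
\begin{equation}
f(X(p,v))-f(X(-p,-v))=\delta\,(J_pJ_p^T+J_{-p}J_{-p}^T)\,v+o(\delta).
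\end{equation}
The matrix in parentheses is positive definite by condition \ref{eq:trans}, uniformly on the compact set $S$. So inequality \ref{eq:cross} holds for small $\delta$, and theorem \ref{thm:collision} and lemma \ref{lem:sphere} apply.
\end{proof}

\section{Multi-Output Case I: Arbitrary Dimensions}
We begin with an example. The nodal cubic $u\mapsto(u^2-1,\,(u^2-1)u)$ takes the same value at $u=\pm1$, with independent tangent vectors. Corollary \ref{cl:smooth} and proposition \ref{prp:width} give the known bound $w(1,2)\ge3$. The following map generalizes this curve.

Let $n=a+b$ with $a\ge1$ and $b\ge0$. Write the input as $(u,z)\in\R^a\times\R^b$, with the convention that $u_t=0$ unless $1\le t\le a$. Define
\begin{equation}\label{eq:target}
\begin{aligned}
y_0&=|u|^2-1,\qquad y_i=z_i\quad(1\le i\le b),\\
q_j&=\sum_{t}u_tu_{t+j+1}+\sum_{i=0}^{b}y_i\,u_{j-i+1}\quad(0\le j\le b).
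\end{aligned}
\end{equation}

\begin{lem}\label{lem:cubic}
The map $f=(y_0,\dots,y_b,q_0,\dots,q_b):\R^n\to\R^{2b+2}$ satisfies condition \ref{eq:trans} with $h=a-1$.
\end{lem}
\begin{proof}
On $S$ all the $y_i$ vanish and the $q_j$ are quadratic forms in $u$, so $f(p)=f(-p)$.

Suppose that $F=\sum_i\kappa_iy_i+\sum_j\lambda_jq_j$ has zero derivative at both $p$ and $-p$, where $p\in S$. We must show $\kappa=\lambda=0$. Near $S$, use the coordinates $\omega=u/|u|\in S^{a-1}$ and $y_0,\dots,y_b$. Then
\begin{equation}
F=\sum_i\kappa_iy_i+(1+y_0)\,Q(\omega)+\sqrt{1+y_0}\,\sum_iy_iA_i(\omega),
\end{equation}
where $Q(\omega)=\sum_{j,t}\lambda_j\omega_t\omega_{t+j+1}$ is even and $A_i(\omega)=\sum_j\lambda_j\omega_{j-i+1}$ is odd. Let $p=(\omega,0)$. The derivatives with respect to $y_i$ at $\pm p$ give
\begin{equation}\label{eq:normal}
\kappa_i+\delta_{i0}\,Q(\omega)\pm A_i(\omega)=0\qquad(0\le i\le b),
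\end{equation}
where $\delta_{i0}$ is the Kronecker symbol. Hence every $A_i(\omega)$ is zero. Also, $\omega$ is a critical point of $Q$ on the sphere, so for some real $c$,
\begin{equation}\label{eq:eigen}
\sum_j\lambda_j(\omega_{t+j+1}+\omega_{t-j-1})=c\,\omega_t\qquad(1\le t\le a).
\end{equation}

Assume $\lambda\ne0$. Let $r$ be the largest index with $\lambda_r\ne0$, and $s$ the smallest index with $\omega_s\ne0$.

\textbf{Case $s>r+1$}: Equation \ref{eq:eigen} with $t=s-r-1$ reads $\lambda_r\omega_s=0$.

\textbf{Case $s\le r+1$}: The index $i=r+1-s$ lies between $0$ and $b$, and $A_i(\omega)=0$ reads $\lambda_r\omega_s=0$.

Both cases are contradictions. Thus $\lambda=0$, and equation \ref{eq:normal} gives $\kappa=0$.
\end{proof}

\begin{thm}\label{thm:all}
For all $n\ge1$ and $1\le\mu\le2n$, we have $w_\sigma(n,\mu)\ge n+\lfloor\mu/2\rfloor+1$.
\end{thm}
\begin{proof}
Take $b=\lceil\mu/2\rceil-1$ and $a=n-b\ge1$ in lemma \ref{lem:cubic}. If $\mu$ is odd, delete one output, which preserves condition \ref{eq:trans}. By corollary \ref{cl:smooth}, the resulting map is $h$-inseparable with $h=n-\lceil\mu/2\rceil$. Since $\mu+h=n+\lfloor\mu/2\rfloor\ge n$, proposition \ref{prp:width} gives the conclusion.
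\end{proof}

\begin{rmk}
Put $s=\min(\mu,2n-\mu)$. This theorem and the known upper bounds give
\[
\lfloor s/2\rfloor+1\le w(n,\mu)-\max(n,\mu)\le s+2 .
\]
So the number of units needed beyond $\max(n,\mu)$ has order $s+1$ for all $\mu\le2n$. For $\mu>2n$ it is at most one, by inequality \ref{eq:hw}.
\end{rmk}

\section{Multi-Output Case II: Optimality of the Upper Bounds}
Again we start with an example. The manifold $\RP^7\times\R$ is parallelizable, so by note 5 it has a local diffeomorphism to $\R^8$. Its double cover $S^7\times\R$ is a shell in $\R^8$. The composite map from the shell to $\R^8$ satisfies condition \ref{eq:trans} with $h=7$, and therefore $w(8,8)=16$.

Larger projective spaces are not parallelizable. However, the example uses only three properties of $S^7$: it is forcing, it is a hypersurface, and its quotient is stably parallelizable. We construct manifolds of arbitrarily large dimension with the same properties, at a loss of three in the forcing number.

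\subsection{Geometric Preliminaries}
A \textsl{framed} manifold is a smooth manifold with a stable trivialization of its tangent bundle. Let $\Omega_d^{fr}(Y)$ be the bordism group of closed framed $d$-manifolds with a map to $Y$. In this section $d=2^j$ with $j\ge4$. Lemma \ref{lem:alpha} of the appendix provides a class
\begin{equation}\label{eq:alpha}
\alpha\in\Omega_d^{fr}(\RP^\infty)\quad\text{outside the image of }\ \Omega_d^{fr}(\RP^{d-4}).
\end{equation}

\begin{lem}\label{lem:force}
Let $c:N\to\RP^\infty$ represent $\alpha$, and let $M\to N$ be the double cover classified by $c$. Then $M$ is $(d-3)$-forcing.
\end{lem}
\begin{proof}
Suppose that $(G,K)$ is as in definition \ref{dfn:force}, with $h=d-3$, and has no zero. The quotient $E$ of $M\times B^\mu$ by its involution is the disc bundle of $\mu L$ over $N$. Pull $L$, $TN$ and $c$ back to $E$. Then $G$ is a section of $\mu L$ over $E$. After a small perturbation, $G$ is smooth and transverse to the zero section; by compactness, the boundary inequality and the absence of common zeros with $K$ are preserved. The zero set $N'$ of $G$ is a closed $d$-manifold, possibly empty.

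The section $(p,v)\mapsto v$ has zero set $N$. The straight-line homotopy from this section to $G$ has no zero on $\partial E$. Perturb the homotopy, keeping its ends fixed, to be transverse to the zero section. Its zero set $C\subset E\times[0,1]$ is a compact bordism from $N$ to $N'$, and transversality gives
\begin{equation}
TC\oplus\mu L\ \cong\ TE\oplus\R\ \cong\ TN\oplus\R\oplus\mu L\qquad\text{on }C .
\end{equation}
Add to both sides a bundle whose sum with $\mu L$ is trivial. This gives a framing of $C$. It restricts to the given framing of $N$, because the derivative of the section $v$ along the fibres is the identity. Hence $(N',c)$, with the induced framing, also represents $\alpha$.

On the double cover of $N'$ the map $K$ has no zero, so $K/|K|$ is an odd map to $S^{d-4}$. The induced map $N'\to\RP^{d-4}$ classifies the same cover as $c$, and so it is homotopic to $c$ in $\RP^\infty$. This contradicts property \ref{eq:alpha}.
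\end{proof}

The manifold $M$ must now be placed in the input space. Since the target map only has to be continuous, a topological embedding is enough.

\begin{lem}\label{lem:embed}
The representative of $\alpha$ can be chosen so that there is a continuous injection $e:M\times[-1,1]\to\R^{d+1}$.
\end{lem}
\begin{proof}
Put $k=d/2$. By framed surgery below the middle dimension (Wall, 1970, theorem 1.2), we may assume that $c:N\to\RP^\infty$ is $k$-connected. Then $M$ is the universal cover of $N$. It is a closed, stably parallelizable, $(k-1)$-connected $2k$-manifold, with $k$ even and $k\ge8$.

Every such manifold is homeomorphic to a connected sum of copies of $S^k\times S^k$, the empty sum being $S^{2k}$ (Wall, 1962; Kervaire and Milnor, 1963). We recall the reason. Stable parallelizability makes the intersection form even and of signature zero, hence a sum of hyperbolic planes. A hyperbolic basis is represented by embedded spheres, whose normal bundles are stably trivial with Euler number zero and are therefore trivial. Each pair splits off a summand $S^k\times S^k$. What remains is a homotopy sphere, which is homeomorphic to $S^{2k}$.

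This connected sum bounds a boundary connected sum of copies of $S^k\times B^{k+1}$ in $\R^{d+1}$. A collar of it gives $e$.
\end{proof}

\subsection{Main Results}
\begin{prp}\label{prp:maho}
For $n=d+1$ and every $1\le\mu\le n$, there is a $(d-3)$-inseparable map from a cube of $\R^n$ to $\R^\mu$.
\end{prp}
\begin{proof}
Take $N$, $M$ and $e$ from lemma \ref{lem:embed}, and let $\pi:M\times\R\to N\times\R$ be the covering map. The bundle $TN\oplus\R$ is stably trivial and its rank exceeds $\dim N$, so it is trivial. By note 5, there is a local diffeomorphism $\psi:N\times\R\to\R^n$. Let $P:\R^n\to\R^\mu$ be the projection to the first $\mu$ coordinates. Define $f$ on the image of $e$ by
\begin{equation}
f\circ e=P\circ\psi\circ\pi ,
\end{equation}
and extend it by Tietze's theorem to a cube $D$ containing that image.

The map $\psi\circ\pi$ is a local diffeomorphism and $M$ is compact. So for small $\delta>0$, the inverse function theorem gives a continuous map $Y:M\times B^\mu\to M\times[-1,1]$ with
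\begin{equation}
\psi(\pi(Y(p,v)))=\psi(\pi(p,0))+\delta\,(v,0),
\end{equation}
where $Y(p,v)\to(p,0)$ uniformly as $\delta\to0$. Put $X=e\circ Y$. Since $\tau$ is free and $e$ is injective, $X(p,v)\ne X(\tau p,-v)$ for small $\delta$. Since $\pi(p,0)=\pi(\tau p,0)$,
\begin{equation}
f(X(p,v))-f(X(\tau p,-v))=2\delta v .
\end{equation}
Theorem \ref{thm:collision} and lemma \ref{lem:force} complete the proof.
\end{proof}

\begin{thm}\label{thm:main}
Let $n=2^j+1$ with $j\ge4$. Then $w_\sigma(n,\mu)\ge W(n,\mu)-3$ for every $\mu\ge1$. For ReLU networks,
\begin{equation}
\begin{aligned}
n+\mu-3&\le w(n,\mu)\le n+\mu&&\text{if }\mu\le n,\\
W(n,\mu)-3&\le w(n,\mu)\le W(n,\mu)+2&&\text{for all }\mu .
\end{aligned}
\end{equation}
\end{thm}
\begin{proof}
For $4\le\mu\le n$, apply propositions \ref{prp:maho} and \ref{prp:width} with $h=d-3=n-4$. They give $w_\sigma(n,\mu)\ge n+\mu-3$. For $\mu\le3$, this bound follows from theorem \ref{thm:all}. For $\mu>n$, note 2 gives $w_\sigma(n,\mu)\ge\max(2n-3,\mu)$. The upper bounds are inequalities \ref{eq:hs} and \ref{eq:hw}.
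\end{proof}

\begin{rmk}
A network with $1025$ inputs and $1025$ outputs needs between $2047$ and $2050$ units in its widest hidden layer to be a universal approximator in the uniform norm. For $L^p$ error, $1025$ units are enough.
\end{rmk}

\section{Exact Values}
\subsection{Construction Method}
\begin{prp}\label{prp:fields}
Let $0\le h\le n-1$. Suppose that there are $r$ continuous odd maps $S^h\to\R^{n+1}$ whose values are linearly independent at every point. Then for $1\le\mu\le r+n-h-1$ there is an $h$-inseparable map $[-2,2]^n\to\R^\mu$.
\end{prp}
\begin{proof}
Put $b=n-h-1$. Let $V$ be the quotient of $(\R^{h+1}\setminus\{0\})\times\R\times\R^b\times\R^b$ by the free involution
\begin{equation}\label{eq:inv}
(u,t,z,z')\mapsto(-u,-t,-z,z').
\end{equation}
It is a connected noncompact manifold. The involution negates the first $n+1$ coordinates, so the given maps, evaluated at $u/|u|$, define $r$ independent vector fields on $V$. The coordinates $z'$ give $b$ more. By note 5, there is a submersion $\psi:V\to\R^\mu$.

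Near $S=S^h\times\{0\}$, put $\iota(u,z)=[u,\,|u|^2-1,\,z,\,z]\in V$ and $f=\psi\circ\iota$, and extend $f$ continuously to the cube. For $p=(u,0)\in S$ we have $\iota(p)=\iota(-p)$. In the chart of $V$ at $(u,0,0,0)$, the derivatives of $\iota$ at $p$ and $-p$ send a vector $(\xi,\zeta)$ to
\begin{equation}
(\xi,\ 2\langle u,\xi\rangle,\ \zeta,\ \zeta)\qquad\text{and}\qquad(-\xi,\ 2\langle u,\xi\rangle,\ -\zeta,\ \zeta),
\end{equation}
respectively. Sums and differences of these vectors span the tangent space of $V$. Since $\psi$ is a submersion, condition \ref{eq:trans} holds, and corollary \ref{cl:smooth} applies.
\end{proof}

\begin{thm}\label{thm:exact}
If $\mu\le\max\{\rho(n),\rho(n+1)\}$, then $w_\sigma(n,\mu)\ge n+\mu$, and so $w(n,\mu)=n+\mu$. In particular, $w(n,2)=n+2$ for every $n$; and for each $\mu$, the equality $w(n,\mu)=n+\mu$ holds for a set of $n$ of positive density.
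\end{thm}
\begin{proof}
Take $h=n-1$ and matrices $A_1,\dots,A_\mu$ as in note 4, of size $n$ or $n+1$. The odd maps $u\mapsto(A_iu,0)$ in the first case, and $u\mapsto A_i(u,0)$ in the second, are everywhere independent. Propositions \ref{prp:fields} and \ref{prp:width} give the lower bound, and inequality \ref{eq:hs} gives the equality. The last statements hold because one of $n$ and $n+1$ is even, and because $\rho(n)\ge\mu$ whenever $2^\mu$ divides $n$.
\end{proof}

\subsection{More Outputs than Inputs}
Hwang (2023) proved that a coordinate projection of any smooth embedding $[0,1]^n\to\R^m$, $m>n$, is a uniform limit of leaky-ReLU networks of width $m$. Hence $w_{\rm leaky}(n,\mu)\le2n+1$ for $\mu\le2n$. We determine when equality holds.

The lower bound comes from proposition \ref{prp:fields}. The upper bound is an application of known topology: its argument follows the work of Akhmetiev (1996) and Melikhov (2004) on approximating maps by embeddings in $\R^{2n}$. We use three published results.
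\begin{itemize}
\item[(a)] (Repov\v{s} and Skopenkov, 1998.) Let $K$ be a finite $n$-polyhedron, $2m\ge3(n+1)$, and $F:K\to\R^m$ piecewise linear. Suppose that there is a continuous map $\{(x,y):x\ne y\}\to\R^m\setminus\{0\}$, odd under the exchange of $x$ and $y$, whose restriction to $\{F(x)\ne F(y)\}$ is homotopic through nowhere zero odd maps to $F(x)-F(y)$. Then $F$ is a uniform limit of embeddings.
\item[(b)] (Haefliger, 1961.) If $2m\ge3(n+1)$, every topological embedding $S^n\to\R^m$ is a uniform limit of smooth embeddings.
\item[(c)] (Adams, 1962, 1963, with the duality of Atiyah, 1961.) Let $0\le z<n$. If some stable map $S^n\to\RP^n/\RP^{n-z-1}$ is nonzero on $H_n(\,\cdot\,;\Z/2)$, then $z<\rho(n+1)$.
\end{itemize}

\begin{thm}\label{thm:leaky}
Let $3\le n<\mu\le2n$. Then $w_{\rm leaky}(n,\mu)=2n+1$ if and only if $2n-\mu<\rho(n+1)$.
\end{thm}
\begin{proof}
Put $z=2n-\mu$, so that $0\le z<n$.

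\textbf{Case $z<\rho(n+1)$}: Take $z+1$ matrices $A_i$ of size $n+1$ from note 4. The columns of $\sum_iu_iA_i$ are $n+1$ everywhere independent odd maps on $S^z$. Propositions \ref{prp:fields} and \ref{prp:width}, with $h=z$ and $r=n+1$, give $w_\sigma(n,\mu)\ge\mu+z+1=2n+1$.

\textbf{Case $z\ge\rho(n+1)$}: We show that width $2n$ suffices. Embed the cube smoothly in $S^n$ and extend the target to $f:S^n\to\R^\mu$. We may assume that $f$ is piecewise linear for a triangulation of $S^n$. By (b) and Hwang's theorem, it is enough to verify the hypothesis of (a) for $F=(f,0):S^n\to\R^{2n}$.

The set $\{f(x)\ne f(y)\}$ is the complement of an invariant subpolyhedron of $S^n\times S^n$. So it deforms equivariantly into a compact subset, on which $|f(x)-f(y)|\ge\varepsilon$ for some $\varepsilon>0$. Choose a smooth $g$ within $\varepsilon/3$ of $f$ such that $0$ is a regular value of $G(x,y)=g(x)-g(y)$ on $\{x\ne y\}$. By Sard's theorem, this can be arranged by adding a small generic linear map $\R^{n+1}\to\R^\mu$.

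Let $Z$ be the quotient of the zero set of $G$ in $\{x\neq y\}$ by the exchange of $x$ and $y$. It is a $z$-manifold. Since $TS^n\oplus\R$ is trivial,
\begin{equation}\label{eq:tangent}
TZ\oplus\mu L\oplus(\R\oplus L)\cong(n+1)(\R\oplus L),
\end{equation}
so the stable normal bundle of $Z$ is $(\mu-n)L=(n-z)L$.

We claim that $zL$ has a nowhere zero section on $Z$. A noncompact component has the homotopy type of a complex of dimension less than $z$, so it carries such a section. On a compact component $Z_0$, the only obstruction is the twisted Euler class $e(zL)=e(L)^z$. It lies in a top cohomology group, which is $\Z$ or $\Z/2$. In the first case it vanishes, because $2e(L)=0$. In the second it is detected by its reduction $w_1(L)^z$ modulo two. If that class were nonzero, the classifying map $Z_0\to\RP^z$ would have odd degree. The Pontryagin--Thom construction would then give a stable map from $S^n$ to the Thom space of $(n-z)L$ over $\RP^z$, nonzero on $H_n(\,\cdot\,;\Z/2)$. This Thom space is $\RP^n/\RP^{n-z-1}$, which contradicts (c). The claim follows.

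Extend the section to a continuous odd map $H:\{x\ne y\}\to\R^z$, by Tietze's theorem and antisymmetrization. Then $(G,H)$ is odd and nowhere zero. Where $|f(x)-f(y)|\ge\varepsilon$, the straight-line homotopy from $(G,H)$ to $(f(x)-f(y),0)$ avoids zero. Together with the deformation above, this verifies the hypothesis of (a).
\end{proof}

\begin{rmk}
For $n\ge3$ and $\mu=n+1$, leaky-ReLU networks need the full width $n+\mu$ exactly when $n=3$ or $n=7$.
\end{rmk}

\section{Applications}
In each of our lower bounds, the excluded width $m=\mu+h\ge n$ comes from one $h$-inseparable map. Fix such a map $f$, with margin $\varepsilon$. The first corollary shows how the obstruction appears in the interpolation of finite data.

\begin{cl}
There is a continuous piecewise linear map $f_0:D\to\R^\mu$ with the following property. Let $D_\delta\subset D$ be a data set such that every point of $D$ is within distance $\delta$ of it. Every network $g$ of width at most $m$ that interpolates $f_0$ on $D_\delta$ satisfies, whatever its depth,
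\begin{equation}
\operatorname{Lip}(g)\ge\frac{\varepsilon}{2\delta}-\operatorname{Lip}(f_0).
\end{equation}
\end{cl}
\begin{proof}
Choose $f_0$ with $\|f_0-f\|\le\varepsilon/2$. Proposition \ref{prp:width} gives $\|g-f_0\|\ge\varepsilon/2$. Comparing each point with its nearest data point gives $\|g-f_0\|\le\delta(\operatorname{Lip}(g)+\operatorname{Lip}(f_0))$.
\end{proof}

\begin{cl}
Let $g=T_2\circ\phi\circ T_1$, where $T_1,T_2$ are affine and $\phi:\R^{m'}\to\R^{m'}$ is continuous and injective, with $m'\le m$. Then $\|g-f\|\ge\varepsilon$.
\end{cl}
\begin{proof}
Extend $\phi$ by the identity so that $m'=m$. Add outputs and perturb $T_1$ and $T_2$ to be injective, as in lemma \ref{lem:inj}. The argument of proposition \ref{prp:width} then applies.
\end{proof}

\begin{rmk}
The flow of a neural ODE is injective. So our lower bounds also hold for the state dimension of augmented neural ODEs (Dupont et al., 2019) with an affine readout, however expressive their vector fields are.
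\end{rmk}

\section{Discussion}
In the constructions of Huang (2022) for finite data, further outputs need no further hidden units. Under uniform approximation they have a cost that depth cannot remove. For $\mu\le2n$ this cost is, on average, at least half a unit of width per output. For $n=2^j+1\ge17$ and $\mu\le n$ it is a full unit per output, up to three units in total. The reason is that some targets have large families of input pairs with equal outputs, which persist under perturbation, and the spare coordinates of a narrow network cannot separate them all.

The exact value of $w(n,\mu)$ for general pairs remains open. For $\mu=n$, we have shown that the upper limit of $w(n,n)/n$ is $2$ and that the lower limit is at least $3/2$. We do not know whether the limit exists.

\section*{Appendix}
We prove the existence of the class in property \ref{eq:alpha}. The statement is a form of a fact known in homotopy theory about the sphere of origin of Mahowald's elements $\eta_j$; we deduce it from two published theorems. Cohomology is reduced and has coefficients in $\Z/2$. We write $C_\phi$ for the mapping cone of a stable map $\phi$, and $x$ for the generator of $H^1(\RP^\infty)$, so that $Sq^ix^s=\binom{s}{i}x^{s+i}$. Let $d=2^j$ with $j\ge4$.

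\begin{itemize}
\item[(M)] (Mahowald, 1977, theorem 2.) There are a finite stable complex $X$, with cells in dimensions between $7d/8$ and $d-1$ and with $H^{d-1}(X)=\Z/2$, and stable maps $\phi:S^d\to X$ and $\chi:X\to S^0$, such that $Sq^2$ is nonzero on $H^{d-1}(C_\phi)$ and $Sq^d$ is nonzero on $H^0(C_\chi)$.
\item[(KP)] (Kahn and Priddy, 1972.) There is a stable map $\lambda:\RP^\infty\to S^0$ such that, for every connected finite complex $X$, each stable map $X\to S^0$ has an odd multiple of the form $\lambda\circ\gamma$, with $\gamma:X\to\RP^\infty$ a stable map.
\end{itemize}
By Freudenthal's theorem, the complex in (M) is the suspension spectrum of a connected finite complex, so (KP) applies to it.

\begin{lem}\label{lem:alpha}
The map $\Omega_d^{fr}(\RP^{d-4})\to\Omega_d^{fr}(\RP^\infty)$ is not surjective.
\end{lem}
\begin{proof}
Replacing $\chi$ by an odd multiple preserves (M), so we may write $\chi=\lambda\circ\gamma$. There is an induced map $C_\chi\to C_\lambda$, which is the identity on $S^0$ and the suspension of $\gamma$ on the quotients by $S^0$. By naturality of $Sq^d$, the class $\gamma^*x^{d-1}$ is the generator $\xi$ of $H^{d-1}(X)$. Next, $x^{d-3}=Sq^{d/2-2}x^{d/2-1}$ and $H^{d/2-1}(X)=0$, so $\gamma^*x^{d-3}=0$.

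Put $\alpha=\gamma\circ\phi\in\pi_d^s(\RP^\infty)$, and let $q:\RP^\infty\to R=\RP^\infty/\RP^{d-4}$ be the quotient map. The map $q^*$ identifies $H^*(R)$ with the span of the $x^s$ with $s\ge d-3$. Since $\binom{d-1}{2}$ and $\binom{d-3}{4}$ are odd,
\[
Sq^2x^{d-1}+Sq^4x^{d-3}=0\qquad\text{in }H^*(R).
\]
If $q\circ\alpha$ were zero, $q\circ\gamma$ would extend to a stable map $C_\phi\to R$. The restriction $H^s(C_\phi)\to H^s(X)$ is an isomorphism for $s\le d-1$. So the extension would pull $x^{d-1}$ back to $\xi$ and $x^{d-3}$ back to zero. The displayed relation would then give $Sq^2\xi=0$ in $H^*(C_\phi)$, contrary to (M). Hence $q\circ\alpha\ne0$.

By the Pontryagin--Thom theorem, $\Omega_d^{fr}(Y)\cong\pi_d^s(Y)\oplus\pi_d^s(S^0)$, naturally in the pointed space $Y$. Every class coming from $\RP^{d-4}$ maps to zero in $\pi_d^s(R)$, so $(\alpha,0)$ is not such a class.
\end{proof}

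\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, J. F. (1962). Vector fields on spheres. \textsl{Annals of Mathematics}, 75.

Adams, J. F. (1963). On the groups $J(X)$, I. \textsl{Topology}, 2.

Akhmetiev, P. M. (1996). On isotopic and discrete realizations of maps of an $n$-dimensional sphere in Euclidean space. \textsl{Sbornik: Mathematics}, 187.

Atiyah, M. F. (1961). Thom complexes. \textsl{Proceedings of the London Mathematical Society}, 11.

Brunck, F., Hertrich, C., Rue{\ss}, K., Stade, J., \& Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.

Dupont, E., Doucet, A., \& Teh, Y. W. (2019). Augmented neural ODEs. \textsl{NeurIPS}.

Haefliger, A. (1961). Plongements diff\'erentiables de vari\'et\'es dans vari\'et\'es. \textsl{Commentarii Mathematici Helvetici}, 36.

Hanin, B., \& Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

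Huang, C. (2022). Theoretical exploration of solutions of feedforward ReLU networks. arXiv:2202.01919.

Hwang, G. (2023). Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873.

Hwang, G. (2025). Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. \textsl{NeurIPS}.

Johnson, J. (2019). Deep, skinny neural networks are not universal approximators. \textsl{ICLR}.

Kahn, D. S., \& Priddy, S. B. (1972). Applications of the transfer to stable homotopy theory. \textsl{Bulletin of the American Mathematical Society}, 78.

Kervaire, M. A., \& Milnor, J. W. (1963). Groups of homotopy spheres, I. \textsl{Annals of Mathematics}, 77.

Kim, N., Min, C., \& Park, S. (2024). Minimum width for universal approximation using ReLU networks on compact domain. \textsl{ICLR}.

Lu, Z., Pu, H., Wang, F., Hu, Z., \& Wang, L. (2017). The expressive power of neural networks: A view from the width. \textsl{NeurIPS}.

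Mahowald, M. (1977). A new infinite family in ${}_2\pi_*^s$. \textsl{Topology}, 16.

Melikhov, S. A. (2004). Sphere eversions and realization of mappings. \textsl{Proceedings of the Steklov Institute of Mathematics}, 247.

Park, S., Yun, C., Lee, J., \& Shin, J. (2021). Minimum width for universal approximation. \textsl{ICLR}.

Phillips, A. (1967). Submersions of open manifolds. \textsl{Topology}, 6.

Repov\v{s}, D., \& Skopenkov, A. B. (1998). A deleted product criterion for approximability of maps by embeddings. \textsl{Topology and its Applications}, 87.

Wall, C. T. C. (1962). Classification of $(n-1)$-connected $2n$-manifolds. \textsl{Annals of Mathematics}, 75.

Wall, C. T. C. (1970). \textsl{Surgery on Compact Manifolds}. Academic Press.

\endgroup
\end{document}
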